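\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathabx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the number of iterations of Dantzig-Wolfe and Fenchel decompositions with many small blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decomposition methods often stall, and many variants have been designed to prevent it. In this paper, we study how much stalling is unavoidable when $k$ blocks of fixed dimension $d$, each with an activation variable, are tied by arbitrary linking constraints. With one sub-problem per block and per iteration, the optimal number of iterations is $k^{1/6\pm o(1)}$ for $d=2$, $k^{1/4\pm o(1)}$ for $d=3$, and $k^{1/2-\Theta(1/d)}$ in general. Thus no stabilization or normalization removes stalling, and yet the $\sqrt{k}$ iteration bound of interior point methods is not optimal in any fixed dimension. We also give a coupling of the Dantzig-Wolfe and Fenchel master problems that halves a bound on the gap at every iteration, using $O(k^{(d-1)/4})$ sub-problems per block. This exponent is optimal for every $d\ge2$.
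\end{abstract}

\section{Introduction}

The dual bounds used in integer programming are often obtained by replacing some blocks of constraints with their integer hulls. Dantzig-Wolfe decomposition \cite{dw} reaches these hulls from the inside by adding columns, and Fenchel decomposition \cite{boyd} from the outside by adding cuts. Both alternate between a master problem and one sub-problem per block, and both can run for many iterations without improving their bound.

Lamothe, Ha\"it, Rachelson, Contardo and Gendron \cite{lamothe} attack this difficulty by running the two master problems together. The two solutions define the normalization of a Fenchel sub-problem, which returns a cut and several columns. The authors explain why degeneracy does not affect this scheme when there is one block. They also point out that the argument fails with several blocks, which is the case met in practice. Two questions follow. Can any coupling or normalization prevent stalling when there are many blocks? And how many iterations can be saved by asking the sub-problems for more cuts and columns?

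To our knowledge, the best high-accuracy bound for $k$ blocks of fixed dimension is about $\sqrt{k}$ iterations. It comes from interior point methods with one barrier per block \cite{nn}. Dong et al.\ \cite{dong} combine inner and outer approximations and need only about $k$ separation calls in total (see also \cite{ghadiri}), but their calls are sequential. The lower bounds for parallel convex optimization in \cite{nemirovski,bubeck} hide the difficulty in a single oracle of high dimension, so they do not apply to small blocks. Assadi, Karpov and Zhang \cite{akz} bound the number of rounds for a planar linear program whose constraints are distributed, which is a different regime.

Our contributions are the following.
\begin{itemize}
\item We introduce a deterministic coupling of the two master problems through ellipsoidal normalizations. With $O(k^{(d-1)/4})$ sub-problems per block and per iteration, it needs only logarithmically many iterations (Theorem \ref{thm:coupling}).
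\item We show that $k^\alpha$ iterations with $k^\beta$ sub-problems per block are not enough, for any method, when
\begin{equation}\label{eq:frontier}
\alpha+\frac{2(\alpha+\beta)}{d-1}<\frac12
\end{equation}
(Theorem \ref{thm:lower}). In particular, the exponent $(d-1)/4$ above is optimal.
\item We show that (\ref{eq:frontier}) is the exact frontier for $d=2$ and $d=3$. For every $d$, one sub-problem per block suffices to get polynomially below $\sqrt{k}$ iterations (Theorem \ref{thm:upper}).
\end{itemize}
These results count iterations and sub-problems, and the work done on the master side is free. This strengthens the lower bound. On the other hand, we do not claim that our methods run in polynomial time.

Section \ref{sec:context} defines the problem and the class of methods. Section \ref{sec:sub} studies ellipsoidal normalizations, and Section \ref{sec:coupling} uses them to couple the two master problems. Section \ref{sec:lower} presents the instances on which all methods stall. Section \ref{sec:upper} presents a method that solves few sub-problems per iteration. The two longer proofs are in the appendices.

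\section{Context}\label{sec:context}

Fix $d\ge2$. Each block is a polytope $Q_i\subset\R^d$ with an activation variable $\lambda_i\ge0$, which is the total weight of its columns. Its variables $x_i=(\lambda_i,\xi_i)$ satisfy $\xi_i\in\lambda_iQ_i$, so they lie in the cone $K_i=\mathrm{cone}(\{1\}\times Q_i)$. With $n=k(d+1)$ and $K=K_1\times\dots\times K_k$, the relaxation to be solved is
\[
(P)\qquad v^*=\max\{cx : x\in LR_1\cap K\},
\]
where the polytope $LR_1\subset\R^n$ describes the linking constraints. The usual convexity constraints $\lambda_i=1$ may be among them.

The method knows $c$ and $LR_1$, but not the blocks. We assume that $|c|\le1$ and that $LR_1$ lies in the Euclidean unit ball. The method also knows $x^0\in LR_1$ and $\rho\in(0,1]$ such that $x^0+[-\rho,\rho]^n\subset K$. Given $\epsilon\in(0,1)$, it \emph{solves} $(P)$ if it returns a feasible point of value at least $v^*-\epsilon$. We set $\Lambda=\log_2(2k/(\rho\epsilon))$. The letter $C$ and the $O$ notation stand for constants that may depend on $d$ and on fixed exponents.

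A column is a point of $K_i$. A cut is a point of the dual cone $K_i^*=\{y: yx\ge0\ \forall x\in K_i\}$. The known columns and cuts define approximations $\widehat K_i\subset K_i\subset\widecheck K_i$. Initially, $\widehat K_i$ is generated by $x^0_i+[-\rho,\rho]^{d+1}$ and $\widecheck K_i=\R^{d+1}$.

A \emph{call} to block $i$ solves one sub-problem. The method chooses a closed convex function with bounded level sets, possibly taking the value $+\infty$, and one of the cones $K_i$ and $K_i^*$. It receives the lexicographically smallest minimizer over that cone, or learns that the sub-problem is infeasible. Pricing, projection and Fenchel separation under any bounded convex normalization are calls. A directional normalization is covered after adding a large box.

In an \emph{iteration}, the method makes a limited number of calls to each block. A call may depend on all previous iterations and on the earlier answers of the same block. Any computation is allowed between iterations, so any stabilization of the master problems is allowed.

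\section{The Fenchel sub-problem with ellipsoidal normalizations}\label{sec:sub}

An invertible matrix $B$ defines an ellipsoidal norm $|x|_B=|Bx|$ on columns and the dual norm $|y|_B^*=|B^{-T}y|$ on cuts. Under the normalization $|y|_B^*\le1$, the Fenchel sub-problem is a projection on the block \cite{boyd}. Its solution gives both a column and a cut.

If the two approximations were exact, we would have $yx\ge0$ for all $x\in\widecheck K_i$ and $y\in\widehat K_i^*$. A negative product therefore measures their disagreement. The next lemma is a conic version of the approximation theorem of Dudley \cite{dudley} and of Bronshteyn and Ivanov \cite{bi}.

\begin{lemma}\label{lem:net}
For every ellipsoidal norm and every $m\ge1$, $O(m)$ calls to block $i$ suffice to ensure that
\[
yx\ge-m^{-2/(d-1)}\,|x|_B\,|y|_B^*\qquad\forall x\in\widecheck K_i,\ \forall y\in\widehat K_i^*.
\]
\end{lemma}

\begin{proof}
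We change coordinates so that $B=I$, and drop the index $i$. Every $w$ has a unique decomposition $w=w^+-w^-$ with $w^+\in K$, $w^-\in K^*$ and $w^+w^-=0$. Both parts are $1$-Lipschitz functions of $w$. One call computes them, and we keep $w^+$ as a column and $w^-$ as a cut.

Let $\Gamma_\eta$ be the set of $w$ such that $|w^+|$ and $|w^-|$ lie in $[1-\eta,1+\eta]$. For $\lambda,\mu\in[1,2]$, the map $w\mapsto\lambda w^+-\mu w^-$ has a $2$-Lipschitz inverse. When $\eta\le1/2$ and $(\lambda,\mu)$ ranges over a grid of step $5\eta$, the images of $\Gamma_\eta$ are disjoint and lie in a fixed ball. Hence $\Gamma_\eta$ has volume $O(\eta^2)$.

Start from the cube $[-2,2]^{d+1}$. To process a cube of diameter $\eta$, make a call at its center, and split the cube into $2^{d+1}$ smaller cubes if the center lies in $\Gamma_\eta$. Every cube that meets $\Gamma_0$ is split. Every cube that is split lies in $\Gamma_{2\eta}$, so there are $O(\eta^{1-d})$ of them with diameter $\eta$. Thus, for any $\eta\le1/2$, $O(\eta^{1-d})$ calls place a queried point within $\eta$ of every point of $\Gamma_0$.

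Let $x\in\widecheck K$ have $x^+\ne0$ and $x^-\ne0$. Write $x=\lambda w^+-\mu w^-$ with $w\in\Gamma_0$, and take a queried point $u$ within $\eta$ of $w$. Then
\[
u^-w^+\le u^-w^++w^-u^+=-(w^--u^-)(w^+-u^+)\le\eta^2,\qquad u^-w^-\ge1-\eta.
\]
Since $u^-x\ge0$, we get $\mathrm{dist}(x,K)=\mu\le2\eta^2|x|$. The function $\mathrm{dist}(x,K)/|x|$ therefore takes its values in $[0,2\eta^2]\cup\{1\}$ on $\widecheck K\setminus\{0\}$. This set is connected, and the function is continuous and vanishes on $K$. So the value $1$ does not occur.

By symmetry, $\mathrm{dist}(y,K^*)\le2\eta^2|y|$ on $\widehat K^*$. Projecting $x$ on $K$ and $y$ on $K^*$ gives $yx\ge-4\eta^2|x||y|$. We take $\eta=m^{-1/(d-1)}/2$.
\end{proof}

\section{Coupling the two master problems}\label{sec:coupling}

\subsection{Presentation of the method}

Let $\widehat v\le v^*\le\widecheck v$ be the maxima of $cx$ over $LR_1\cap\widehat K$ and $LR_1\cap\widecheck K$. They are the values of the Dantzig-Wolfe and Fenchel master problems. Let $\mathcal L(y)=\max_{x\in LR_1}(c+y)x$. By duality, $\widehat v$ is the minimum of $\mathcal L$ over $\widehat K^*$. We use the value of each master problem to bound the solutions of the other:
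\[
X=\{x\in LR_1\cap\widecheck K: cx\ge\widehat v\},\qquad Y=\{y\in\widehat K^*:\mathcal L(y)\le\widecheck v\}.
\]
Both sets shrink as columns and cuts are added. For $y\in Y$ we have $\rho|y|\le yx^0\le\widecheck v-cx^0\le2$. With $t_-=\max(-t,0)$, the \emph{disagreement} of the two master problems is
\[
\Sigma=\max_{x\in X,\,y\in Y}\ \sum_i(y_ix_i)_-\ \le\ 2/\rho.
\]
The method proceeds as follows.
\begin{enumerate}
\item Solve the two master problems. If $\widecheck v-\widehat v\le\epsilon$, return the Dantzig-Wolfe solution.
\item Set $\kappa=(\rho\Sigma/2)^2$. Find a probability distribution on $X$ that maximizes $\sum_i\log\det A_i$, where $A_i=\E[x_ix_i^T]+\kappa I$.
\item In each block, apply Lemma \ref{lem:net} with $B=A_i^{-1/2}$ and $m=(7\sqrt n)^{(d-1)/2}$. Go to Step 1.
\end{enumerate}
Step 2 is a block-diagonal version of the optimal design problem of Kiefer and Wolfowitz \cite{kw}.

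\subsection{Convergence}

\begin{theorem}\label{thm:coupling}
The inequality $\widecheck v-\widehat v\le\Sigma$ always holds, and each iteration at least halves $\Sigma$. The method thus solves $(P)$ in at most $\lceil\log_2(2/(\rho\epsilon))\rceil$ iterations, each with $O(k^{(d-1)/4})$ calls per block.
\end{theorem}

\begin{proof}
For $x\in LR_1$ we have $yx\le\mathcal L(y)-cx$. The Fenchel solution and the dual Dantzig-Wolfe solution give $yx\le\widehat v-\widecheck v$, hence $\widecheck v-\widehat v\le\Sigma$. All $x\in X$ and $y\in Y$ satisfy $yx\le\widecheck v-\widehat v$, hence
\[
\sum_i|y_ix_i|=yx+2\sum_i(y_ix_i)_-\le3\Sigma.
\]
Averaging over the distribution of Step 2, we get $\sum_iy_i^TA_iy_i\le9\Sigma^2+\kappa|y|^2\le10\Sigma^2$ for all $y\in Y$.

Moving this distribution toward a point $x\in X$ cannot increase its objective. Differentiating gives $\sum_ix_i^TA_i^{-1}x_i\le\sum_i\mathrm{tr}(I-\kappa A_i^{-1})\le n$. By Lemma \ref{lem:net} and the Cauchy-Schwarz inequality, the new disagreement is at most $\sqrt{10n}\,\Sigma/(7\sqrt n)\le\Sigma/2$.
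\end{proof}

\section{Unavoidable stalling}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\alpha>0$ and $\beta\ge0$ satisfy (\ref{eq:frontier}). For every large $k$, there is a distribution of instances with $1/\rho,1/\epsilon\le k^{O(1)}$ and the following property. No method with $k^\alpha$ iterations, and $k^\beta$ calls per block and per iteration, estimates $v^*$ within $\epsilon$ with probability $2/3$.
\end{theorem}

\subsection{Presentation of the instances}

The blocks store tables, and $v^*$ depends on the result of a long chain of lookups, as in pointer chasing \cite{nw93}. Each possible chain gives a point of $LR_1$. A false chain violates a valid cut where it first departs from the true one. However, it regains slack whenever it later uses the same block as the true chain. The construction makes the violation large and these later meetings rare.

\textbf{Parameters.} By (\ref{eq:frontier}), we can choose $\gamma$ with $(\alpha+\beta)/(d-1)<\gamma<1/4-\alpha/2$. Let $h\ge2$ be a large fixed integer, and set $r=2h+1$, $a=2^h$ and $D=\lceil drh/\alpha\rceil$. Let $b$ and $g$ be the smallest powers of two with $T:=b^h>k^\alpha$ and $g\ge k^\gamma$. Set $\tau=dg^2$ and $\Delta=rd\tau$. Let $\ell$ be the smallest integer with $\theta:=(a/2)^\ell>hbD^h\Delta$. Finally, let $s$ be the smallest power of two that is at least $drh\,a^\ell\log_2k$.

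\textbf{Blocks.} Let $Z=\{0,\dots,g-1\}^{d-1}$. For $S\subset Z$, the cone $K(S)$ is generated by the points $(1,u,|u|^2)$ for $u\in Z$ and by the \emph{bumps} $\chi^u=(1,u,|u|^2-1)$ for $u\in S$. The vector $y^u=(|u|^2,-2u,1)$ satisfies
\begin{equation}\label{eq:bump}
y^u\chi^{u'}=|u-u'|^2-1\le\tau,
\end{equation}
and it is a valid cut for $K(S)$ when $u\notin S$. We partition $Z$ into pairs of adjacent points. A pair stores one bit, according to which of its two points belongs to $S$.

\textbf{Tables.} A table consists of $s^2$ blocks indexed by $\F_s^2$. To each pair $\pi$ we assign a distinct polynomial $f_\pi$ over $\F_s$, of degree at most $d$ and without constant term. An \emph{entry} has an address $(\pi,\zeta)$ with $\zeta\in\F_s$, and holds $s$ bits. Its bit $j\in\F_s$ is stored by pair $\pi$ in block $(j,f_\pi(j)+\zeta)$. As in the designs of \cite{nw94}, two different entries share at most $d$ blocks.

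\textbf{States.} A \emph{state} is an $r$-tuple of addresses. The number of addresses is a power of two, at most $k^d$. So a state is also a string of at most $dr\log_2k$ bits. Since $b^D\ge k^{dr}$, we can moreover identify the states with distinct polynomials of degree less than $D$ over $\F_b$.

\textbf{Encodings.} We use Shamir's secret sharing \cite{shamir} recursively. A symbol of $\F_a$ is replaced by the values, at the $a-1$ nonzero points, of a random polynomial of degree less than $a/2$ whose constant term is that symbol. This is repeated $\ell$ times. An encoding of a state shares each of its bits in this way, writes the result in binary, and pads it to $s$ bits.

Different symbols give values that differ in at least $a/2$ places, and fewer than $a/2$ values are independent of the symbol. Induction on $\ell$ gives two properties.
\begin{itemize}
\item[(E1)] Encodings of different states differ in at least $\theta$ bits.
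\item[(E2)] Any set of fewer than $\theta$ bits of a random encoding is independent of the state.
\end{itemize}
Independently of the others, each entry holds a random encoding of a uniformly random state.

\textbf{Regions and executions.} A region of level $0$ consists of $r$ tables. An \emph{execution} of it on an input state $\sigma$ claims an encoding, true or not, for each of the $r$ entries addressed by $\sigma$. Its output is the bitwise sum modulo $2$ of the $r$ encoded states.

A region of level $j\ge1$ consists of $b^2$ regions of level $j-1$, indexed by $\F_b^2$. An execution on input $\sigma$ executes the sub-regions $(t,\sigma(t))$ for $t\in\F_b$, in a fixed order. The first one receives $\sigma$, and each later one receives the previous output. The last output is returned.

\textbf{Linking constraints.} The instance has one region of level $h$, with a fixed input. All remaining blocks equal $K(\emptyset)$, and one of them is called the objective block. Let $v_0$ be the average of the points $(1,u,|u|^2)$ for $u\in\{0,1,2\}^{d-1}$, which is interior to $K(\emptyset)$. Let $M=k\tau+1$.

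An execution $\omega$ of the top region defines a point $x^\omega$. In each block where $\omega$ claims a bit, $x^\omega$ equals the bump that represents this bit. In the objective block it equals $(M+\mathrm{bit}(\omega))v_0$, where $\mathrm{bit}(\omega)$ is the first bit of the output. Elsewhere it is zero. The polytope $LR_1$ is the convex hull of all the $x^\omega$ and of $x^0=(v_0,\dots,v_0)$. The objective is the activation variable of the objective block. Neither depends on the contents of the tables.

\subsection{Remarks}

The proof of Theorem \ref{thm:lower} is in Appendix \ref{app:lower}. The activation variables are bounded on $LR_1$, so each cone can be truncated to a polytope. The theorem thus also holds for blocks of dimension $d+1$ with the usual convexity constraints. In that setting, polynomial stalling already occurs with three-dimensional blocks.

\section{A method with few sub-problems per iteration}\label{sec:upper}

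In this section, we assume that the blocks come from a known finite family. One example is the family of polytopes whose vertices have a given encoding length. The size of the family plays no role in the bounds.

\begin{theorem}\label{thm:upper}
Let $\alpha>0$, $\beta\ge0$ and $p\in[1,2]$ satisfy
\[
\Big(1-\frac1p\Big)\alpha\le\frac{\alpha+\beta}{d-1}\qquad\text{and}\qquad\alpha+p\,\frac{\alpha+\beta}{d-1}\ge\frac12.
\]
Then a randomized method solves every instance with probability at least $2/3$ in $k^\alpha\Lambda^{O(1)}$ iterations, each with at most $k^\beta$ calls per block.
\end{theorem}

The choice $p=2$ is allowed when $2\beta\ge(d-3)\alpha$, and it then matches Theorem \ref{thm:lower}. This is always the case for $d\le3$. For $d\ge4$ and $\beta=0$, we take $p=(d-1)/(d-2)$.

\begin{corollary}
Let $\alpha_d$ be the infimum of the $\alpha$ such that $k^\alpha\Lambda^{O(1)}$ iterations with one call per block suffice. Then $\alpha_2=1/6$, $\alpha_3=1/4$, and
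\[
\frac12-\frac1{d+1}\le\alpha_d\le\frac12-\frac1{2(d-1)}\qquad\text{for }d\ge4.
\]
\end{corollary}

\subsection{Presentation of the method}

By the minimax principle \cite{yao}, it suffices to succeed on an instance drawn from a known distribution. The conditional distribution of the optimal primal-dual pair will play the role of the sets $X$ and $Y$. Each block keeps refining its approximations in the normalization that best fits this distribution. The main point is that this normalization can become obsolete only a few times.

Let $f(x)=cx-\frac\epsilon2|x|^2$. For each instance, let $x$ maximize $f$ over $LR_1\cap K$. Fix a multiplier $y\in K^*$ such that $yx=0$ and $x$ maximizes $x'\mapsto f(x')+yx'$ over $LR_1$. Comparing $x$ with $x^0$ gives $|y|\le3/\rho$. We write $z=(x,y)$.

By decreasing $\epsilon$, we may assume that $\Lambda$ exceeds a large constant. Let $R$ be the smallest power of two that is at least $k^\alpha\Lambda^9$. Let $q=\lceil k^\beta\Lambda^{10d}\rceil$ and $\delta_t=(qt)^{-2/(d-1)}$. Let $\kappa=2^{-C_1\Lambda}$, where $C_1$ is a large constant.

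The method works in phases. A phase starts with an ellipsoidal norm $A_i$ for each block, a number $\Phi$, and a distribution of instances consistent with all previous answers. Every instance in the support satisfies
\begin{equation}\label{eq:inv}
\sum_i\phi_i(z)\le\Phi,\qquad\text{where }\phi_i(z)=(|x_i|_{A_i})^p+(|y_i|^*_{A_i})^p.
\end{equation}
Initially $A_i=I$ and $\Phi=10k/\rho^2$.

Within a phase, time is counted in steps, and $\E_T$ is the expectation given the answers received by time $T$. With $e_j$ denoting the unit vectors, define
\[
a_i(B,T)=\Big(\E_T|x_i|_B+\kappa\sum_j|e_j|_B\Big)\Big(\E_T|y_i|^*_B+\kappa\sum_j|e_j|^*_B\Big).
\]
This quantity is invariant under scaling of $B$ and tends to infinity with the condition number of $B$. It therefore has a minimizer $B_i(T)$, with value $a_i(T)$. A phase proceeds as follows.
\begin{enumerate}
\item In each block, apply Lemma \ref{lem:net} with the norm $A_i$ and $m=qR$. Then set the time to $0$.
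\item For each scale $t\in\{1,2,4,\dots,R\}$, cut time into windows of $t$ steps. During the window that starts at time $S$, apply Lemma \ref{lem:net} in each block with the norm $B_i(S)$ and $m=qt$. All scales run together, so a step makes $O(q\log R)$ calls per block.
\item Stop at a time $T$ drawn uniformly from $\{R,\dots,2R-1\}$.
\item Choose new norms $A_i$ as described in Appendix \ref{app:upper}, and halve $\Phi$. Condition the distribution on the answers and on (\ref{eq:inv}).
\end{enumerate}
The method stops when $\Phi\le\epsilon^3\rho^2/2$. It takes the solution $x'$ of any remaining instance and returns $(1-\epsilon)x'+\epsilon x^0$. There are $O(\Lambda)$ phases, and each step fits in $\Lambda^{O(1)}$ iterations. This gives the iteration bound of Theorem \ref{thm:upper}. Correctness is proved in Appendix \ref{app:upper}.

\section{Conclusions}

With many blocks, stalling is not only a consequence of degenerate dual solutions. The information needed to improve the bound may be impossible to gather in few iterations, whatever the master problems and normalizations. The remedy proposed in \cite{lamothe}, which is to couple the two master problems and generate more columns per iteration, does work in the form given in Section \ref{sec:coupling}. Its price is $k^{(d-1)/4\pm o(1)}$ sub-problems per block.

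Two questions remain open. The first is the exact value of $\alpha_d$ for $d\ge4$, which we expect to be $1/2-1/(d+1)$. The second is whether these iteration bounds can be reached with polynomial-time master computations. The method of Theorem \ref{thm:upper} relies on the minimax principle and is not meant for implementation.

\begin{thebibliography}{99}
\bibitem{akz} S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019. arXiv:1903.05617.
\bibitem{blum} M. Blum, R. Impagliazzo. Generic oracles and oracle classes. FOCS, 1987.
\bibitem{boyd} E. A. Boyd. On the convergence of Fenchel cutting planes in mixed-integer programming. SIAM J. Optim. 5, 1995.
\bibitem{bi} E. M. Bronshteyn, L. D. Ivanov. The approximation of convex sets by polyhedra. Siberian Math. J. 16, 1975.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
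\bibitem{dw} G. B. Dantzig, P. Wolfe. Decomposition principle for linear programs. Oper. Res. 8, 1960.
\bibitem{dasgupta} A. Dasgupta, P. Drineas, B. Harb, R. Kumar, M. W. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. SIAM J. Comput. 38, 2009.
\bibitem{dong} S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS, 2022. arXiv:2208.03811.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024. arXiv:2403.19146.
\bibitem{kw} J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canad. J. Math. 12, 1960.
\bibitem{lamothe} F. Lamothe, A. Ha\"it, E. Rachelson, C. Contardo, B. Gendron. On the integration of Dantzig-Wolfe and Fenchel decompositions via directional normalizations. arXiv:2303.15573, 2023.
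\bibitem{nemirovski} A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 1994.
\bibitem{nn} Y. Nesterov, A. Nemirovskii. Interior-Point Polynomial Algorithms in Convex Programming. SIAM, 1994.
\bibitem{nw93} N. Nisan, A. Wigderson. Rounds in communication complexity revisited. SIAM J. Comput. 22, 1993.
\bibitem{nw94} N. Nisan, A. Wigderson. Hardness vs randomness. J. Comput. System Sci. 49, 1994.
\bibitem{shamir} A. Shamir. How to share a secret. Comm. ACM 22, 1979.
\bibitem{yao} A. C. Yao. Probabilistic computations: toward a unified measure of complexity. FOCS, 1977.
\end{thebibliography}

\appendix

\section{Proof of the lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\textit{Scheme of the proof:} We first check that the construction fits in $k$ blocks. We then show that $v^*$ reveals the output bit of the execution $\omega^*$ whose claims are all true. Finally, we show that a call reads only $O(1)$ stored bits, so that a method can follow only one step of $\omega^*$ per iteration.

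\medskip
\textbf{1)} We have $\theta=O(bg^2)$ and $a^\ell=\theta^{h/(h-1)}$. For large $k$, the numbers $b$, $s/g^2$ and $s/\theta$ are therefore at most $k^{O(1/h)}$, where the constant does not depend on $h$. The top region has $T^2rs^2\le k^{2\alpha+4\gamma+O(1/h)}$ blocks. This is less than $k$ when $h$ is large.

\medskip
\textbf{2)} In each block where $\omega^*$ claims a bit, let $y_i=y^u$, where $u$ is the absent point of the corresponding pair. Let $y_i=0$ elsewhere. Then $y\in K^*$.

Fix an execution $\omega$. Only the regions visited by both $\omega$ and $\omega^*$ contribute to $yx^\omega$. We claim that the contribution of such a region of level $j$ is
\begin{itemize}
\item[(a)] always at most $D^j\Delta$;
\item[(b)] at most $0$ if the two inputs are equal;
\item[(c)] at most $-\theta+jbD^j\Delta\le-1$ if the inputs are equal and the outputs differ.
\end{itemize}

\textbf{2.1)} Let $j=0$ and consider one table. Suppose that the two executions address the same entry. By (\ref{eq:bump}), each true claim contributes $0$ and each false claim contributes $-1$. If they address different entries, these share at most $d$ blocks, and the contribution is at most $d\tau$. This proves (a) and (b). In case (c), some claimed encoding represents a wrong state, and (E1) applies.

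\textbf{2.2)} Let $j\ge1$. If the inputs differ, their polynomials agree at fewer than $D$ points. So fewer than $D$ sub-regions are common, and (a) follows by induction.

If the inputs are equal, all $b$ sub-regions are common. When they all give equal outputs, each contributes at most $0$. Otherwise, the first sub-region with different outputs has equal inputs, and contributes at most $-\theta+(j-1)bD^{j-1}\Delta$. Each of the others contributes at most $D^{j-1}\Delta$. The sum is at most $-\theta+jbD^j\Delta$, which proves the claim.

\textbf{2.3)} Applying (b) and (c) to the top region gives $(c+y)x^\omega\le M+\mathrm{bit}(\omega^*)$ for every $\omega$. Also $(c+y)x^0\le1+k\tau=M$. Since $y\in K^*$ and $x^{\omega^*}$ is feasible, we get $v^*=M+\mathrm{bit}(\omega^*)$. We now scale $LR_1$ into the unit ball by a factor polynomial in $k$. Then $1/\rho\le k^{O(1)}$, and an estimate of $v^*$ within some $\epsilon\ge k^{-O(1)}$ determines $\mathrm{bit}(\omega^*)$.

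\medskip
\textbf{3)} We show that a call to $K(S)$ can be answered with $O(1)$ tests of the form ``$u\in S$?''.

\textbf{3.1)} A cut valid for $K(\emptyset)$ is violated by at most $2^{d-1}$ bumps. If its last coefficient is not positive, no bump violates it. Otherwise, scale this coefficient to $1$. The value of the cut at $(1,u,|u|^2)$ then has the form $\sum_jF_j(u_j)$, where each $F_j$ has second difference $2$. This value is nonnegative on $Z$, and it is less than $1$ when $\chi^u$ violates the cut. In that case each $F_j(u_j)$ exceeds the minimum of $F_j$ on $\{0,\dots,g-1\}$ by less than $1$. This leaves at most two choices for each $u_j$.

\textbf{3.2)} Consider a call over $K(S)$. By Carath\'eodory's theorem, its answer is a combination of at most $d+1$ generators. The points strictly preferred to the answer form a convex set disjoint from $K(S)$. For an infeasible call, we take the domain of the function instead. By Helly's theorem, at most $d+1$ facet inequalities already exclude this set.

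Every $K(S')$ that contains these generators and satisfies these inequalities gives the same answer. The same holds for a call over $K(S)^*$, with generators and inequalities exchanged. By 3.1), every answer thus has a certificate made of at most $C_0=(d+1)(1+2^{d-1})$ tests.

\textbf{3.3)} We conclude with the argument of Blum and Impagliazzo \cite{blum}. As long as two certificates with different answers are consistent with the tests made so far, make all the tests of both. One of the two contradicts the certificate of the true answer, at a point not tested before. This can happen at most $C_0$ times, so $2C_0^2$ tests suffice.

\medskip
\textbf{4)} We may assume that the method is deterministic and, after adding idle iterations, makes exactly $T-1$ iterations. By 3), it reads $O(k^{\alpha+\beta})$ bits in each block. Call an entry \emph{exposed} once $\theta$ of its bits have been read. A table has $s^2$ blocks and $sg^{d-1}/2$ entries. So the fraction of its entries that are exposed is at most
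\[
O\Big(\frac{s\,k^{\alpha+\beta}}{\theta\,g^{d-1}}\Big)\le k^{\alpha+\beta-\gamma(d-1)+O(1/h)}\le\frac1b
\]
when $h$ and $k$ are large.

An execution has $T$ steps, each in a region of level $0$. These regions split into $T$ layers of $T$ regions, and step $t$ always takes place in layer $t$. Let $H_t$ consist of the bits read in the first $t$ iterations and the encodings used in the first $t$ steps of $\omega^*$. It determines the region and the input of step $t+1$. Given $H_t$, the entries are still independent. Let $E_t$ be the event that some entry of step $t+1$ is not exposed after iteration $t$. The event $E_0$ always holds.

Suppose that $E_t$ holds, and condition on $H_t$. By (E2), the output of step $t+1$ is uniform. The bits of layer $t+2$ that are read in iteration $t+1$ depend only on the tables of that layer. Hence this output is independent of the entries then exposed in layer $t+2$. In each of the $T$ regions of that layer, it addresses only exposed entries with probability at most $b^{-r}$. So $E_{t+1}$ fails with probability at most $Tb^{-r}$.

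Therefore $E_{T-1}$ holds with probability at least $1-T^2b^{-r}=1-1/b$. In that case $\mathrm{bit}(\omega^*)$ is uniform given everything the method has read. The method succeeds with probability at most $1/2+1/b<2/3$.
\end{proof}

\section{Proof of the convergence of the method with few sub-problems}\label{app:upper}

We use the following standard consequence of Auerbach's lemma (see \cite{dasgupta} for this use of well-conditioned bases).

\begin{lemma}\label{lem:auerbach}
Let $p\in[1,2]$, and let $\nu$ be a measure on $\R^{d+1}$ whose support is finite and spans the space. There is a matrix $B$ such that $\int|x|_B^p\,d\nu\le d+1$ and $(|y|^*_B)^p\le(d+1)\int|yx|^p\,d\nu$ for all $y$.
\end{lemma}

\begin{proof}
The norm $\|y\|=(\int|yx|^pd\nu)^{1/p}$ has a basis of unit vectors $b_j$ in which every coordinate of any $y$ is at most $\|y\|$ in absolute value. Let $B$ have rows $b_j$. Then $|Bx|^p\le\sum_j|b_jx|^p$, and $B^{-T}y$ is the vector of coordinates of $y$.
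\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\textit{Scheme of the proof:} We compare two instances drawn independently from the conditional distribution. As in Theorem \ref{thm:coupling}, all their cross products are controlled by the negative ones. A block whose normalization has been stable for a long time contributes little on average. The other blocks carry little weight. These two facts bound a $p$-th moment, from which we obtain better norms.

\medskip
\textbf{1)} For the pairs $z=(x,y)$ and $z'=(x',y')$ of two instances, let
\[
w_i=|y_ix_i'|+|y_i'x_i|,\qquad n_i=(y_ix_i')_-+(y_i'x_i)_-,\qquad W=\sum_iw_i.
\]
Strong concavity gives $f(x')+yx'\le f(x)-\frac\epsilon2|x-x'|^2$. Adding the symmetric inequality, we obtain
\begin{equation}\label{eq:mono}
yx'+y'x\le-\epsilon|x-x'|^2,\qquad\text{and hence}\qquad W\le2\sum_in_i.
\end{equation}
Consider one phase. Every instance consistent with the answers has $x_i\in\widecheck K_i$ and $y_i\in\widehat K_i^*$, so Lemma \ref{lem:net} applies to the cross products. We combine Step 1 of the phase, the Cauchy-Schwarz inequality and $p\le2$. For every set $I$ of blocks, this gives
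\begin{equation}\label{eq:sup}
\sum_{i\in I}n_i\le2\delta_R\Big(\sum_{i\in I}\phi_i(z)\Big)^{1/p}\Big(\sum_{i\in I}\phi_i(z')\Big)^{1/p}.
\end{equation}
From now on, $z$ and $z'$ are independent under $\E_T$.

\medskip
\textbf{2)} Apply Lemma \ref{lem:auerbach} with exponent $1$ to the conditional law of $x_i$, with an added mass $\kappa$ on each $e_j$. This gives the upper bound in
\begin{equation}\label{eq:a}
\kappa^2\le a_i(T)\le C(\E_Tw_i+\kappa/\rho).
\end{equation}
The lower bound follows from $|e_1|_B|e_1|_B^*\ge1$. In particular, $a_i(T)=O(1/\rho)$.

At time $T$, let $S$ be the start of the last completed window of scale $t$, so that $T-S<2t$. We say that block $i$ is \emph{$t$-stable} if $a_i(B_i(S),T)\le4a_i(T)$. For such a block, Lemma \ref{lem:net} and independence give
\begin{equation}\label{eq:mean}
\E_Tn_i\le2\delta_t\,a_i(B_i(S),T)\le C\delta_t(\E_Tw_i+\kappa/\rho).
\end{equation}

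\textbf{3)} We show that unstable blocks carry little weight. Since the stopping time is drawn independently, we may imagine that Step 2 runs until time $2R$ and that no calls are made afterwards.

\textbf{3.1)} For fixed $B$, the process $\sqrt{a_i(B,T)}$ is the geometric mean of two martingales, hence a supermartingale. The same holds for the minimum $\sqrt{a_i(T)}$.

Call a window of scale $t$ with start $S$ \emph{bad} if $a_i(B_i(S),T)>4a_i(T)$ for some $T\in[S,S+2t]$. Let $T'$ be the first such time, or $S+2t$ if there is none. Then $2^{\mathbf 1[\mathrm{bad}]}\sqrt{a_i(T')}\le\sqrt{a_i(B_i(S),T')}$. Optional stopping gives
\[
\E_S\Big[2^{\mathbf 1[\mathrm{bad}]}\sqrt{a_i(S+2t)}\Big]\le\sqrt{a_i(S)}.
\]
We chain this inequality over the even windows, and separately over the odd ones. By (\ref{eq:a}), the number $J$ of bad windows in either chain satisfies $\E\,2^J\le C/(\kappa\sqrt\rho)=2^{O(\Lambda)}$. Now apply Markov's inequality and a union bound. With probability at least $1-1/R$, every block has $O(\Lambda)$ bad windows at every scale. In that case, each block fails to be $t$-stable at only $O(\Lambda t)$ times.

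\textbf{3.2)} Let $\psi_t(z)$ be the sum of $\phi_i(z)$ over the blocks that are not $t$-stable at the stopping time $T$. Averaging over $T$ and using (\ref{eq:inv}), we get $\E\,\psi_t(z)\le C\Lambda t\Phi/R$. Let $G$ be the set of instances that satisfy $\psi_t(z)\le\Lambda^5t\Phi/R$ at every scale $t$. There are $O(\Lambda)$ scales. So with probability $1-O(\Lambda^{-3})$, the true instance lies in $G$ and
\begin{equation}\label{eq:good}
\E_T\psi_1(z)\le\Lambda^5\Phi/R.
\end{equation}

\textbf{4)} Fix a history that satisfies (\ref{eq:good}), and set $U=\delta_R(\Lambda^5\Phi/R)^{2/p}$. In every phase $U\ge2^{-O(\Lambda)}$, so $k\kappa/\rho\le U$ when $C_1$ is large.

Let $I_0$ be the set of blocks that are not $1$-stable. Put every other block in $I_t$, where $t$ is the largest scale such that the block is stable at all scales up to $t$. For $t<R$, the blocks of $I_t$ are not $2t$-stable. Let $N_t=\sum_{i\in I_t}n_i$.

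\textbf{4.1)} By (\ref{eq:sup}), (\ref{eq:good}) and Jensen's inequality, $\E_TN_0\le2U$. Since $q$ is large, the factor $C\delta_t$ in (\ref{eq:mean}) is at most $1/4$. Then (\ref{eq:mono}) gives $\E_TW\le4U+\frac12(\E_TW+U)$, that is, $\E_TW\le9U$. Using (\ref{eq:mean}) again, we get $\E_TN_t\le C\delta_tU$ for $t\ge1$.

\textbf{4.2)} When $z$ and $z'$ both lie in $G$, inequality (\ref{eq:sup}) gives $N_0\le2U$ and $N_t\le2U(2t)^{2/p}$. For $t=R$, this follows directly from (\ref{eq:inv}). Therefore
\[
\E_T[N_t^p;\,z,z'\in G]\le\big(2U(2t)^{2/p}\big)^{p-1}\,\E_TN_t\le CU^p\,\big(t^{1-1/p}(qt)^{-1/(d-1)}\big)^2.
\]
The last factor is at most $1$ for $t=1$. It is also at most $1$ for $t=R$, by the first hypothesis of the theorem and the choice of $q$. It is monotone in $t$, so it is at most $1$ at every scale. By (\ref{eq:mono}) and Minkowski's inequality,
\[
\E_T[W^p;\,z,z'\in G]\le(C\Lambda U)^p.
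\]

\textbf{5)} We now choose the new norms. In each block, apply Lemma \ref{lem:auerbach} to the conditional law of $x_i$ restricted to $G$, with a sufficiently small mass added on each $e_j$. Since $\sum_i|y_ix_i'|^p\le W^p$, the resulting norms satisfy
\[
\E_T\Big[\sum_i|x_i|_{A_i}^p;\,G\Big]\le n,\qquad\E_T\Big[\sum_i(|y_i|^*_{A_i})^p;\,G\Big]\le(C\Lambda U)^p.
\]
We multiply all the $A_i$ by the common factor that balances these two bounds. For the new norms,
\[
\E_T\Big[\sum_i\phi_i(z);\,G\Big]\le C\sqrt k\,(\Lambda U)^{p/2}\le\frac{C\sqrt k\,\Lambda^6}{R\,(qR)^{p/(d-1)}}\,\Phi\le C\Lambda^{-3}\Phi,
\]
where the last inequality uses the second hypothesis of the theorem. By Markov's inequality and 3.2), the true instance satisfies (\ref{eq:inv}) with $\Phi/2$ with probability $1-O(\Lambda^{-3})$.

\medskip
\textbf{6)} There are $O(\Lambda)$ phases, so the true instance survives all of them with probability at least $2/3$. Let $x$ be its solution, and let $x'$ be the solution chosen by the method. By (\ref{eq:mono}) and (\ref{eq:inv}), we have $\epsilon|x-x'|^2\le W\le2\Phi^{2/p}\le\epsilon^3\rho^2$. Thus $|x-x'|\le\epsilon\rho$.

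The returned point lies in $LR_1$ and equals
\[
(1-\epsilon)x+\epsilon\Big(x^0+\frac{1-\epsilon}{\epsilon}(x'-x)\Big),
\]
so it also lies in $K$. Since $cx\ge v^*-\epsilon/2$, its value is at least $v^*-4\epsilon$. Replacing $\epsilon$ by $\epsilon/4$ completes the proof.
\end{proof}

\end{document}
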